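\documentclass[11pt,runningheads]{llncs}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{bm}

\newtheorem{assumption}{Assumption}
\newcommand{\x}{\bm{x}}
\newcommand{\y}{\bm{y}}
\newcommand{\z}{\bm{z}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Loss}{\mathrm{Loss}}

\begin{document}
\title{A Short Proof of the Convergence of Physics-informed Neural Networks for Fully Nonlinear PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of the Convergence of PINNs}
\institute{}
\maketitle

\begin{abstract}
Arakelyan and Barkhudaryan state that H\"older regularized Physics-informed Neural Networks (PINNs) converge uniformly to the viscosity solution of a degenerate elliptic problem with a comparison principle, provided their H\"older seminorms on the training points stay bounded. We give a short proof of a corrected and sharp form of this theorem: almost surely, convergence holds if and only if the networks share a modulus of continuity at the boundary. A H\"older bound on the domain is a special case. The correction is needed, because we show by a counterexample that a bound on the training points alone is insufficient. For a class containing the standard uniformly elliptic operators, we also prove the statement exactly as it was given.
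\end{abstract}

\section{Introduction}

A PINN approximates the solution of a partial differential equation by a neural network, trained to make the residual and the boundary error small at finitely many points \cite{Raissi}. The basic question is whether the trained networks $h_m$ approach the solution as the number $m$ of points grows. Shin, Darbon and Karniadakis \cite{Shin} studied it for linear elliptic and parabolic equations, after adding H\"older seminorms to the loss.

Arakelyan and Barkhudaryan \cite{AB} carried this framework over to fully nonlinear degenerate elliptic equations with a comparison principle on a domain $U$. Their main theorem \cite[Theorem 4]{AB} asserts that the minimizers $h_m$ almost surely converge in $C^0(\overline U)$ to the viscosity solution if
\begin{equation}\label{discrete}
\sup_m\,[h_m]_{\alpha;U_m}<+\infty ,
\end{equation}
where $U_m$ is the finite set of training points.\footnote{We refer throughout to the arXiv version of January 2025. We have not seen the later journal version.} Their argument has five stages: a space filling estimate, a generalization bound adapted from \cite{Shin}, a compactness argument for the residuals, a discrete Arzel\`a--Ascoli argument for nearest point interpolants, and a test function argument.

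Read literally, that statement is false, so its hypotheses have to be modified. We prove the following.
\begin{itemize}
\item[$\bullet$] Theorem~\ref{thm:main}, the main result, gives the conclusion of \cite{AB} for the same equations, networks and loss when the seminorm in \eqref{discrete} is taken over $U$. In fact a common modulus of continuity at boundary points is enough. This condition is also necessary, so the theorem covers every case in which the conclusion is true.
\item[$\bullet$] Theorem~\ref{thm:strict} proves the literal statement, even without \eqref{discrete}, for operators with a strict monotonicity property.
\item[$\bullet$] Theorem~\ref{thm:counter} is a counterexample to the literal statement in general.
\end{itemize}
The proof of Theorem~\ref{thm:main} is independent of the other two results. It replaces the first four stages above by the law of large numbers and one inequality.

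The test function argument is carried out with the half-relaxed limits of Barles and Perthame \cite{BP}, as in \cite{BS} and \cite[Section 6]{CIL}. This technique is standard, and we include its proof. Its sensitivity to boundary behaviour is well known for numerical schemes \cite{JS}. Among recent works, Au Yeung et al.\ \cite{AuYeung} obtain a conditional convergence result for the infinity Laplacian by extracting uniformly convergent subsequences, with the decay of the residual as a hypothesis. Mukherjee et al.\ \cite{Mukherjee} pass from empirical to true residuals for sampling measures of full support, an idea close to our Lemma~\ref{lem}. They assume compactness in a space on which the residual is continuous, which we do not need. Overfitting by unregularized PINNs is discussed in \cite{DBB,Mukherjee}; in our counterexample it occurs for global minimizers of the regularized loss.

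\section{Setting of the Problem and Notations}

Let $U\subset\mathbb R^d$ be a bounded domain with boundary $\Gamma$, and let $S^d$ denote the symmetric $d\times d$ matrices. For a continuous $F:U\times\mathbb R\times\mathbb R^d\times S^d\to\mathbb R$ we study
\begin{equation}\label{PDE}
\F[u](\x):=F\big(\x,u(\x),Du(\x),D^2u(\x)\big)=0\ \text{ in } U,\qquad u=g\ \text{ on }\Gamma .
\end{equation}
The H\"older seminorm of exponent $\alpha\in(0,1]$ on a set $E$ is
\[
[u]_{\alpha;E}=\sup_{\x,\y\in E,\ \x\ne\y}\frac{|u(\x)-u(\y)|}{|\x-\y|^\alpha}.
\]
Unless stated otherwise, $c$ and $C$ are positive constants independent of $m$.

\subsection{Degenerate Elliptic Equations and Viscosity Solutions}

\begin{definition}
An upper semicontinuous $u:\overline U\to\mathbb R$ is a \textbf{viscosity subsolution} if $F(\x,u(\x),D\varphi(\x),D^2\varphi(\x))\le0$ whenever $\varphi\in C^2(U)$ and $u-\varphi$ has a local maximum at $\x\in U$. A \textbf{viscosity supersolution} is defined with lower semicontinuity, local minima and the opposite inequality. A \textbf{viscosity solution} of \eqref{PDE} has both properties and equals $g$ on $\Gamma$.
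\end{definition}

\begin{assumption}[Ellipticity and Comparison]\label{ass:pde}
If $r\le s$ and $Y\le X$, then $F(\x,r,p,X)\le F(\x,s,p,Y)$. If a subsolution $u$ and a supersolution $v$ satisfy $u\le v$ on $\Gamma$, then $u\le v$ in $U$.
\end{assumption}
Thus \eqref{PDE} has at most one viscosity solution. Existence is not assumed.

\subsection{Neural Networks and the Loss}

For each $m$ we draw $m$ iid points from a probability measure $\mu_r$ on $U$, and $m_b=m_b(m)$ iid points from a probability measure $\mu_b$ on $\Gamma$. As in \cite{AB}, we take $m=\mathcal O(m_b^{d/(d-1)})$ for $d\ge2$, so that $m_b\ge c\sqrt m$. For $d=1$ the boundary sample consists of the two endpoints. We write $\mu_r^m,\mu_b^m$ for the two empirical measures and $U_m$ for the union of the two samples.

Let $\mathcal H_m$ be a class of feed-forward networks with a smooth activation function. Its architecture may depend on $m$ and on the samples \cite[Remark 2]{AB}. For fixed $\lambda_r,\lambda_b>0$, the PINN loss and the H\"older regularized loss of \cite{Shin,AB} are
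\begin{align*}
\Loss_m^{\mathrm{PINN}}(h)&=\lambda_r\int\F[h]^2\,d\mu_r^m+\lambda_b\int(h-g)^2\,d\mu_b^m,\\
\Loss_m(h)&=\Loss_m^{\mathrm{PINN}}(h)+\lambda^R_{r,m}\big[\F[h]\big]_{\alpha;U}^2+\lambda^R_{b,m}[h]_{\alpha;\Gamma}^2 .
\end{align*}
With $M_m=\max\{m,m_b\}^{1/2}$, we require the weights to satisfy
\begin{equation}\label{weights}
c\,m^{-\frac\alpha d}\le M_m\lambda^R_{r,m}\le Cm^{-\frac\alpha d},\qquad
c\,m_b^{-\frac\alpha{d-1}}\le M_m\lambda^R_{b,m}\le Cm^{-\frac\alpha d}.
\end{equation}
For $d=1$ the second condition is replaced by $\lambda^R_{b,m}=0$. The weights prescribed in \cite[(13), (15)]{AB} satisfy \eqref{weights}, because $m_b^{-\alpha/(d-1)}\le Cm^{-\alpha/d}$. The main theorem uses only the consequence
\begin{equation}\label{soft}
0<\lambda^R_{r,m}\to0,\qquad 0\le\lambda^R_{b,m}\le C\lambda^R_{r,m}.
\end{equation}

\section{Convergence of PINN}\label{sec:main}

The next two assumptions are implied by Assumptions 2 and 3 of \cite{AB}, which come from \cite{Shin}.

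\begin{assumption}\label{ass:data}
The measures $\mu_r$ and $\mu_b$ give positive mass to every nonempty relatively open subset of $U$ and of $\Gamma$, respectively.
\end{assumption}

\begin{assumption}\label{ass:net}
We have $[g]_{\alpha;\Gamma}<+\infty$ and $\mathcal H_m\subset C^2(U)\cap C^0(\overline U)$. There are networks $u_m^*\in\mathcal H_m$ with
\[
\Loss_m^{\mathrm{PINN}}(u_m^*)=0,\qquad
\sup_m\Big(\big[\F[u_m^*]\big]_{\alpha;U}+[u_m^*]_{\alpha;\Gamma}\Big)<+\infty .
\]
\end{assumption}

Probability enters only through the following lemma. Its exceptional event does not depend on the functions $f_m$, so these may depend on the samples.

\begin{lemma}\label{lem}
Under Assumption~\ref{ass:data}, the following holds with probability $1$, both for $(E,\mu^m)=(U,\mu_r^m)$ and for $(E,\mu^m)=(\Gamma,\mu_b^m)$. If functions $f_m:E\to\mathbb R$ are equicontinuous at $\x\in E$ and $\int f_m^2\,d\mu^m\to0$, then $f_m(\x)\to0$.
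\end{lemma}

\begin{proof}
By the law of large numbers, applied to a countable base, almost surely
\begin{equation}\label{LLN}
\liminf_{m\to\infty}\mu^m(V)>0\quad\text{for every nonempty relatively open }V\subset E.
\end{equation}
(If the samples are redrawn for each $m$, use the Borel--Cantelli lemma: by Hoeffding's inequality, $\mu^m(V)$ is below half its mean with probability at most $e^{-c_V\sqrt m}$.) Given $\varepsilon>0$, choose a neighbourhood $V$ of $\x$ on which $|f_m-f_m(\x)|\le\varepsilon$ for all $m$. Then
\[
\mu^m(V)\,\big(|f_m(\x)|-\varepsilon\big)_+^2\le\int f_m^2\,d\mu^m\to0,
\]
so $\limsup_m|f_m(\x)|\le\varepsilon$. \qed
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:pde}--\ref{ass:net} and \eqref{soft} hold, and let $h_m$ minimize $\Loss_m$ over $\mathcal H_m$. With probability $1$, the following are equivalent.
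\begin{itemize}
\item[\rm(a)] There is a nondecreasing $\omega:[0,\infty)\to[0,\infty)$ with $\omega(0+)=0$ such that
\[
|h_m(\x)-h_m(\z)|\le\omega(|\x-\z|)\quad\text{for all } m,\ \x\in\overline U,\ \z\in\Gamma .
\]
\item[\rm(b)] Problem \eqref{PDE} has a unique viscosity solution $u^*$, and $h_m\to u^*$ in $C^0(\overline U)$.
\end{itemize}
In particular, {\rm(b)} holds if $\sup_m[h_m]_{\alpha;U}<+\infty$.
\end{theorem}

\begin{proof}
A convergent sequence in $C^0(\overline U)$ is bounded and uniformly equicontinuous, so (b) implies (a). The H\"older bound gives (a) with $\omega(t)=Ct^\alpha$. It remains to derive (b) from (a).

\smallskip\noindent\emph{Step 1: the residual and the boundary error vanish.}
By minimality, Assumption~\ref{ass:net} and \eqref{soft},
\begin{equation}\label{min}
\Loss_m(h_m)\le\Loss_m(u_m^*)\le C\lambda^R_{r,m}\to0 .
\end{equation}
Hence both integrals in the loss tend to $0$, and $[\F[h_m]]^2_{\alpha;U}\le C$. So the functions $\F[h_m]$ are equicontinuous on $U$, and by (a) the functions $h_m-g$ are equicontinuous on $\Gamma$. By Lemma~\ref{lem}, both sequences tend to $0$ pointwise.

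\smallskip\noindent\emph{Step 2: the half-relaxed limits.}
For $\x\in\overline U$ put
\[
\overline u(\x)=\limsup_{m\to\infty,\ \y\to\x}h_m(\y),\qquad
\underline u(\x)=\liminf_{m\to\infty,\ \y\to\x}h_m(\y),
\]
with $\y$ ranging over $\overline U$. These functions are upper and lower semicontinuous, respectively. By (a) and Step 1, they are bounded and equal to $g$ on $\Gamma$.

Let $\overline u-\varphi$ have a local maximum at $\x\in U$. After adding $|\cdot-\x|^4$ to $\varphi$, we may assume that $\x$ is the only maximum point in a closed ball $B\subset U$ centred at $\x$. Along a subsequence there are points $\x_m\to\x$ with $h_m(\x_m)\to\overline u(\x)$, and maximum points $\y_m$ of $h_m-\varphi$ over $B$ which converge to some $\y\in B$. Since $(h_m-\varphi)(\x_m)\le(h_m-\varphi)(\y_m)$, we get
\[
(\overline u-\varphi)(\x)\le\liminf\,(h_m-\varphi)(\y_m)\le\limsup\,(h_m-\varphi)(\y_m)\le(\overline u-\varphi)(\y).
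\]
Therefore $\y=\x$ and $h_m(\y_m)\to\overline u(\x)$. For large $m$ the point $\y_m$ is interior to $B$, so $Dh_m=D\varphi$ and $D^2h_m\le D^2\varphi$ there. Ellipticity and Step 1 give
\begin{align*}
F\big(\y_m,h_m(\y_m),D\varphi(\y_m),D^2\varphi(\y_m)\big)&\le\F[h_m](\y_m)\\
&\le\F[h_m](\x)+C|\y_m-\x|^\alpha\to0 .
\end{align*}
As $F$ is continuous, $\overline u$ is a subsolution. The same argument with minima shows that $\underline u$ is a supersolution.

\smallskip\noindent\emph{Step 3: comparison.}
Assumption~\ref{ass:pde} gives $\overline u\le\underline u$, while $\underline u\le\overline u$ by definition. So $u^*=\overline u=\underline u$ is continuous and is the unique viscosity solution. Whenever $\x_m\to\x$ in $\overline U$ along a subsequence, both $h_m(\x_m)$ and $u^*(\x_m)$ tend to $u^*(\x)$. Since $\overline U$ is compact, $h_m\to u^*$ uniformly. \qed
\end{proof}

\section{The H\"older Bound on the Training Points}

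We return to the literal hypothesis \eqref{discrete}. It is superfluous for many operators and insufficient in general.

\subsection{Strictly Monotone Operators}

Suppose that some nonnegative $\psi\in C^2(\overline U)$ satisfies
\begin{equation}\label{strict}
\F[h+t\psi]\ge\F[h]+t\quad\text{in }U,\quad\text{for all }h\in C^2(U),\ t>0 .
\end{equation}
If $F(\x,r+t,p,X)\ge F(\x,r,p,X)+\gamma t$ for some $\gamma>0$ and all $t>0$, take $\psi=1/\gamma$. Suppose instead that $F$ is $L$-Lipschitz in $p$ and uniformly elliptic, in the sense that $F(\x,r,p,X-Y)\ge F(\x,r,p,X)+\theta\operatorname{tr}Y$ for some $\theta>0$ and all $Y\ge0$. Then take $\psi=A-Be^{kx_1}$ with $k>L/\theta$, choosing first $B$ and then $A$ large.

For $d\ge2$ we also use one more part of \cite[Assumption 2]{AB}.

\begin{assumption}\label{ass:cells}
There is $c_b>0$ such that, for every small $\epsilon>0$, the boundary $\Gamma$ splits into cells of diameter at most $\sqrt d\,\epsilon$ and $\mu_b$-measure at least $c_b\epsilon^{d-1}$.
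\end{assumption}

\begin{theorem}\label{thm:strict}
Let Assumptions~\ref{ass:pde}--\ref{ass:cells}, \eqref{weights} and \eqref{strict} hold, and let $h_m$ minimize $\Loss_m$ over $\mathcal H_m$. Then statement {\rm(b)} of Theorem~\ref{thm:main} holds with probability $1$.
\end{theorem}

\begin{proof}
We first show that $\eta_m=\sup_U|\F[h_m]|+\sup_\Gamma|h_m-g|\to0$. Step 1 above shows, without using (a), that $\F[h_m]\to0$ pointwise with bounded H\"older seminorms. As $U$ is bounded, this convergence is uniform. For $d=1$ the boundary term tends to $0$ by \eqref{min}.

For $d\ge2$ take the cells with $c_b\epsilon^{d-1}=m_b^{-1/2}$. There are at most $\sqrt{m_b}$ of them. By Chernoff's bound, a given cell has $\mu_b^m$-measure below $\frac12m_b^{-1/2}$ with probability at most $e^{-\sqrt{m_b}/8}$. By the Borel--Cantelli lemma, almost surely no cell does so for large $m$. Compare each point of $\Gamma$ with the sample in its cell at which $|h_m-g|$ is least. With \eqref{weights} and \eqref{min}, this gives
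\begin{align*}
\sup_\Gamma|h_m-g|^2&\le4\sqrt{m_b}\int(h_m-g)^2\,d\mu_b^m+Cm_b^{-\frac\alpha{d-1}}[h_m-g]^2_{\alpha;\Gamma}\\
&\le CM_m\Loss_m(h_m)+Cm_b^{-\frac\alpha{d-1}}\le Cm^{-\frac\alpha d}.
\end{align*}

Now let $t>\eta_m+\eta_n$ and $w=h_n+t\psi$. By \eqref{strict}, $\F[w]>\F[h_m]$ in $U$, so ellipticity rules out a positive interior maximum of $h_m-w$. On $\Gamma$ we have $h_m-w\le t$. Hence $h_m-h_n\le t(1+\max\psi)$ on $\overline U$. Exchanging $m$ and $n$, we see that $(h_m)$ is Cauchy in $C^0(\overline U)$. It therefore satisfies (a), and Theorem~\ref{thm:main} applies. \qed
\end{proof}

\subsection{A Counterexample}

Let $U=(0,1)^2$ with coordinates $(x,y)$, and let $g=0$, $\alpha=1$, $m_b=\lceil\sqrt m\,\rceil$. Let $\mu_r$ and $\mu_b$ be uniform; this is the model case of \cite[Assumption 2]{AB}. The weights may be any positive numbers, in particular those of \cite{AB}. Consider
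\begin{equation}\label{example}
\F[u]=a(x)\big(\sin(x^{-4})\sin\pi y-u_{xx}\big),\qquad a(x)=x^5(1-x)^5 .
\end{equation}
Problem \eqref{PDE} has the classical solution $u^*=f(x)\sin\pi y\not\equiv0$, where $f\in C^1[0,1]$ solves $f''=\sin(x^{-4})$ in $(0,1)$ with $f(0)=f(1)=0$.

\begin{theorem}\label{thm:counter}
The operator \eqref{example} satisfies Assumption~\ref{ass:pde}. With probability $1$ there are widths $n_m$ with the following property. Let $\mathcal H_m$ consist of all networks with one hidden layer of width $n_m$ and activation $\sin$. Then every $h\in\mathcal H_m$ has a Lipschitz residual, Assumption~\ref{ass:net} holds, and $\Loss_m$ has a global minimizer $h_m\in\mathcal H_m$ which vanishes on $U_m$. Thus all hypotheses of \cite[Theorem 4]{AB} hold, with $[h_m]_{1;U_m}=0$, and yet
\[
\lim_{m\to\infty}\max_{U_m}|h_m-u^*|=\max_{\overline U}|u^*|>0 .
\]
\end{theorem}

\begin{proof}
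\emph{Step 1: comparison.}
Ellipticity is clear. Let $u$ be a subsolution. Fix $y_0\in(0,1)$ and $\varepsilon>0$, and put
\begin{gather*}
\ell_u(x)=(1-x)\,u(0,y_0)+x\,u(1,y_0),\\
\varphi=u^*+\ell_u+\varepsilon\big(1+x(1-x)\big)+K(y-y_0)^2 .
\end{gather*}
By upper semicontinuity, $u\le\varphi$ on $\Gamma$ for large $K$. Since $\F[\varphi]=2\varepsilon a>0$ and $F$ does not depend on $r$, the function $u-\varphi$ has no local maximum in $U$. So $u\le\varphi$ on $\overline U$. Letting $\varepsilon\to0$ gives $u\le u^*+\ell_u$ on the line $y=y_0$. Likewise, a supersolution $v$ satisfies $v\ge u^*+\ell_v$ on that line. If $u\le v$ on $\Gamma$, then $\ell_u\le\ell_v$, and comparison follows.

\smallskip\noindent\emph{Step 2: a lower bound for the loss.}
For $h\in C^3(\overline U)$ the gradient of $\F[h]$ is bounded, and
\[
\partial_x\F[h](x,\tfrac12)=-4(1-x)^5\cos(x^{-4})+\mathcal O(x^4)\quad\text{as }x\to0 .
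\]
Since $U$ is convex, $[\F[h]]_{1;U}=\sup_U|D\F[h]|\in[4,\infty)$. Hence $\Loss_m(h)\ge16\lambda^R_{r,m}$. If $(x_i,y_i)$, $1\le i\le m$, are the interior samples, then equality holds provided
\begin{equation}\label{goal}
h|_\Gamma=0,\qquad \F[h](x_i,y_i)=0\ \text{ for all }i,\qquad |D\F[h]|\le4\ \text{ in }U .
\end{equation}

\smallskip\noindent\emph{Step 3: a smooth minimizer vanishing at the samples.}
From here on $m$ is fixed, and constants may depend on the samples. Almost surely the $y_i$ are distinct, so there is $\zeta\in C_c^\infty(0,1)$ with $\zeta(y_i)=u^*(x_i,y_i)$. The function $w=u^*-\zeta(y)$ solves $\F[w]=0$ and vanishes at every $(x_i,y_i)$.

Let $\delta>0$ be so small that all $x_i$ lie in $(\delta,1-\delta)$. Choose $\chi\in C_c^\infty(0,1)$ with $0\le\chi\le1$, $\chi=1$ on $[\delta,1-\delta]$, and $|\chi^{(k)}|\le C\delta^{-k}$ for $k\le3$. Put $H=\chi(x)w$. Then $H$ vanishes on $\Gamma$ and at the samples, and
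\[
\F[H]=a\,\big((1-\chi)w_{xx}-2\chi'w_x-\chi''w\big).
\]
Write $t=\min\{x,1-x\}$. Where $t\ge\delta$, the residual $\F[H]$ and its gradient vanish. Where $t<\delta$, we have $a\le t^5$, $|a'|\le5t^4$ and $|\chi^{(k)}|\le Ct^{-k}$. The function $w$ and all its derivatives occurring in $D\F[H]$ are bounded, except for $w_{xxx}$, which satisfies $a|w_{xxx}|\le4(1-x)^5\le4-4t$. Therefore $|D\F[H]|\le4-4t+Ct^2$ for $t<\delta$, with $C$ independent of $\delta$. Taking $\delta\le1/C$, we obtain
\begin{equation}\label{slack}
|D\F[H]|\le4-3t\quad\text{in }U .
\end{equation}

\smallskip\noindent\emph{Step 4: passing to a network.}
Let $\mathcal P$ be the linear span of the functions $\sin j\pi x\,\sin l\pi y$ with integers $j,l\ge1$. Its elements vanish on $\Gamma$. By the product formula for sines, each is a sine network with one hidden layer. In
\[
H=(\chi f)(x)\sin\pi y-\chi(x)\zeta(y)
\]
every factor has a smooth odd $2$-periodic extension. Truncating the Fourier series gives $P_k\in\mathcal P$ with $P_k\to H$ in $C^3(\overline U)$.

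We correct $P_k$ at the samples by the usual device of simultaneous approximation and interpolation \cite{Deutsch}. Let $Th=\big(h(x_i,y_i),h_{xx}(x_i,y_i)\big)_{i\le m}\in\mathbb R^{2m}$. The subspace $T(\mathcal P)$ is closed, so it contains $TH$. Let $S:T(\mathcal P)\to\mathcal P$ be a linear right inverse of $T$; it is continuous, since its domain has finite dimension. Then $Q_k=P_k+ST(H-P_k)$ lies in $\mathcal P$, satisfies $TQ_k=TH$, and tends to $H$ in $C^3(\overline U)$. For large $k$,
\[
|D\F[Q_k]-D\F[H]|=\big|D\big(a\,(Q_k-H)_{xx}\big)\big|\le Ct^4\|Q_k-H\|_{C^3(\overline U)}\le3t .
\]
Fix such a $k$, put $h_m=Q_k$, and let $n_m$ be at least the width of this network. By \eqref{slack} and $Th_m=TH$, the network $h_m$ satisfies \eqref{goal} and vanishes on $U_m$. By Step 2 it is a global minimizer, and Assumption~\ref{ass:net} holds with $u_m^*=h_m$. Finally, $\max_{U_m}|h_m-u^*|=\max_{U_m}|u^*|$, which tends to $\max_{\overline U}|u^*|$ by \eqref{LLN}. \qed
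\end{proof}

\begin{remark}
The proof in \cite{AB} obtains convergence on $U_m$, which yields maximum points of $h_m-\varphi$ relative to $U_m$ only. It then uses $D(h_m-\varphi)=0$ and $D^2(h_m-\varphi)\le0$ at these points, and this is the step that fails. In the example, the limit on the training points is $0$, which does not solve the equation. In the proof of Theorem~\ref{thm:main} the maximum is taken over a ball, so the derivative conditions do hold.
\end{remark}

\end{document}
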